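# Exp-concave Statistical Learning over Arbitrary Reference Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization with exp-concave losses when the reference set need not be convex. For every bounded continuous exp-concave loss, we construct an improper estimator whose excess risk is

$$O\left(\frac{\mathrm{pd}}{n}+\frac1n\log\frac1\delta\right)$$

with probability $1-\delta$. Here $n$ is the sample size and $\mathrm{pd}$ is the pseudo-dimension of the reference set, which never exceeds the ambient dimension. This extends a bound of Puchkin and Zhivotovskiy to the non-convex setting they left open. For Lipschitz losses, we also determine the minimax excess risk, up to universal constants, for every compact reference set, every norm and every sample size.

## 1. Problem statement

Let $\mathcal W\subset\mathbb R^d$ be a compact set with at least two points, and let $\mathcal V$ be its convex hull. A loss $f:\mathcal V\times\mathsf Z\to\mathbb R$, measurable in the second argument, and an unknown distribution $P$ on $\mathsf Z$ define

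$$F(w)=\mathbb E_{Z\sim P}f(w,Z),\qquad w^*\in\operatorname*{argmin}_{w\in\mathcal W}F(w).$$

From independent observations $Z_1,\dots,Z_n\sim P$, we want to construct $\widehat w\in\mathcal V$ whose excess risk $F(\widehat w)-F(w^*)$ is small with high probability.

Puchkin and Zhivotovskiy (2023) considered convex $\mathcal W$ under the following condition.

**(LN)** For every sample there is a matrix $\mathsf H\succeq0$, with finite expectation, such that the empirical risk is $\sigma$-strongly convex in the local norm $\|w\|_{\mathsf H}=\sqrt{w^\top\mathsf Hw}$, and $\frac1n\sum_i(f(u,Z_i)-f(v,Z_i))^2\le L^2\|u-v\|_{\mathsf H}^2$ for all $u,v$.

They proved that, with probability at least $1-\delta$, an empirical risk minimizer (ERM) has excess risk

$$O\left(\frac{L^2(d+\log(1/\delta))}{\sigma n}\right).\tag{1}$$

They noted that no analysis gave a rate of this form for non-convex reference sets, and proposed studying the geometry of such sets.

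**Contributions.** We improve (1) in three ways, using one estimator. For convex $\mathcal W$, it is an average of ERMs over subsamples.

1. Theorem 3.3 removes the convexity of $\mathcal W$, replaces (LN) by bounded exp-concavity, and replaces $d$ by the pseudo-dimension of $\mathcal W$. No logarithmic factor appears.
2. Theorem 3.6 gives matching upper and lower bounds for Lipschitz losses. They match for each individual set, norm and sample size.
3. Corollary 3.7 shows that, for Lipschitz losses, the smallest quantity that can replace $d$ in (1) is of the order of the doubling dimension of $\mathcal W$ under local norms.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, $|\cdot|$ is the Euclidean norm, and $[t]=\{1,\dots,t\}$. The vector $\varepsilon$ has independent Rademacher coordinates. For a bounded set $T\subset\mathbb R^t$, put $T[r]=\{a\in T:|a|\le r\}\cup\{0\}$ and

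$$\Psi(T)=\mathbb E\sup_{a\in T}\big[\langle\varepsilon,a\rangle-|a|^2\big],\qquad \omega_T(r)=\mathbb E\sup_{a\in T[r]}\langle\varepsilon,a\rangle .$$

**Structure of the paper.** Section 2 reviews earlier work and Section 3 states the results. Section 4 derives the upper bounds from three lemmas, the main two of which are proved in Sections 5 and 6. Section 7 proves the lower bound. Auxiliary proofs are in the Appendix.

## 2. Related work

For convex reference sets, Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) obtained the rate $d/n$ in expectation, for smooth losses and generalized linear models respectively. For bounded Lipschitz exp-concave losses, Mehta (2017) proved high probability bounds of orders $(d\log n+\log(1/\delta))/n$ and $d\log(1/\delta)/n$. The online-to-batch conversion of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) covers bounded exp-concave losses, but inherits the logarithm in the regret. Nguyen-Cung and Nguyen (2026) proved a dimension-free $\log(1/\delta)/n$ bound for ERM under the stronger condition of Euclidean strong convexity. For convex Lipschitz losses on a norm ball, Carmon, Livni and Yehudayoff (2024) bounded the excess risk of ERM using the Rademacher complexity of linear functions and an additional $\widetilde O(d/n)$ term. We borrow their idea of truncating a tangent function.

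For non-convex sets, fast rates come from aggregation. Finite sets are handled by the star algorithm (Audibert, 2007) and by $Q$-aggregation (Lecué and Rigollet, 2014). Liang, Rakhlin and Sridharan (2015) analyzed the star algorithm through offset Rademacher complexities such as $\Psi$. Vijaykumar (2021) extended this analysis to exp-concave losses, and Kanade, Rebeschini and Vaškevičius (2022) proved exponential tail bounds. These results involve the complexity of the losses or predictions of an enlarged class. Ours involve only affine functions on $\mathcal W$ itself, although the loss has no linear structure. Rakhlin, Sridharan and Tsybakov (2017) showed that a factor $\log n$ is unavoidable for some VC-type classes. We return to their result in Section 3.

## 3. Main results and examples

Our first result needs neither smoothness nor a Lipschitz condition.

**Assumption 3.1.** There is $\alpha>0$ such that, for every $z$, the function $e^{-\alpha f(\cdot,z)}$ is continuous and concave on $\mathcal V$, and $|f(u,z)-f(v,z)|\le1/\alpha$ for all $u,v\in\mathcal V$.

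A continuous $\alpha_0$-exp-concave loss with values in $[0,B]$ satisfies it with $\alpha=\min\{\alpha_0,1/B\}$. The setting of (1) is also covered.

**Proposition 3.2.** *If (LN) holds on $\mathcal V$, then Assumption 3.1 holds with $\alpha=\sigma/(4L^2)$.*

We now define the estimator. Given $z_1,\dots,z_t$ and $J\subseteq[t]$, choose

$$\rho_J\in\operatorname*{argmax}_{\rho}\ \sum_{i\in J}\log\int e^{-\alpha f(w,z_i)/2}\rho(dw)\tag{2}$$

among probability measures on $\mathcal W$. We require $\rho_J$ to be a measurable function of the subsample $(z_i)_{i\in J}$ that ignores its order. Such a choice exists by weak compactness, breaking ties by successively minimizing the integrals of a dense sequence in $C(\mathcal W)$. With $m=\lfloor n/2\rfloor$, set

$$b(z_1,\dots,z_t)=2^{-t}\sum_{J\subseteq[t]}\int w\,\rho_J(dw),\qquad \widehat w=\frac1{n-m}\sum_{t=m+1}^n b(Z_1,\dots,Z_{t-1}).\tag{3}$$

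The only tuning parameter is $\alpha$. If $\mathcal W$ is convex, Jensen's inequality shows that a point mass at an ERM solves (2). With that choice, $\widehat w$ is a weighted average of ERMs.

The *pseudo-dimension* $\mathrm{pd}(\mathcal W)$ is the largest $k$ for which some affine functions $\Lambda_1,\dots,\Lambda_k$ satisfy

$$\big\{(\mathbf 1\{\Lambda_j(w)>0\})_{j\le k}:w\in\mathcal W\big\}=\{0,1\}^k .$$

It is standard that $1\le\mathrm{pd}(\mathcal W)\le d$.

**Theorem 3.3.** *Under Assumption 3.1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\widehat w)-\min_{w\in\mathcal W}F(w)\lesssim\frac{\mathrm{pd}(\mathcal W)+\log(1/\delta)}{\alpha n}.$$

By Proposition 3.2, this gives the rate (1) with $\mathrm{pd}(\mathcal W)$ in place of $d$. The gain can be large.

**Example 3.4 (Sparse, low-rank and polynomial models).** Suppose that $\mathcal W$ is covered by the images of $M$ polynomial maps $\mathbb R^k\to\mathbb R^d$ of degree at most $q$. By Warren's theorem, $p\ge k$ polynomials of degree at most $q$ in $k$ variables have at most $(8eqp/k)^k$ sign patterns (Goldberg and Jerrum, 1995). Thus $p=\mathrm{pd}(\mathcal W)$ satisfies $p<k$ or $2^p\le M(8eqp/k)^k$, and the excess risk is at most of order

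$$\frac{k\log(2q)+\log M+\log(1/\delta)}{\alpha n}.$$

The dimension term is $s\log(ed/s)$ for $s$-sparse vectors, and $r(d_1+d_2)$ for $d_1\times d_2$ matrices of rank at most $r$. Applying (1) to the convex hull would give $d$ and $d_1d_2$.

For Lipschitz losses we can find the exact rate. Fix any norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and let $D$ be the diameter of $\mathcal W$ in this norm.

**Assumption 3.5.** For every $z$, the function $f(\cdot,z)$ is $\alpha$-exp-concave and $G$-Lipschitz on $\mathcal V$, where $\alpha GD\le1$.

This implies Assumption 3.1. Any Lipschitz exp-concave loss satisfies it after $\alpha$ is decreased to $\min\{\alpha,1/(GD)\}$. Define

$$\mathfrak C_n=\max_{w_0\in\mathcal W}\ \max_{\|x_1\|_*,\dots,\|x_n\|_*\le\alpha G}\ \mathbb E\sup_{w\in\mathcal W}\left[\sum_{i=1}^n\varepsilon_i\langle x_i,w-w_0\rangle-\|w-w_0\|_{\mathsf H}^2\right],$$

where $\mathsf H=\sum_ix_ix_i^\top$.

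**Theorem 3.6.** *Let $\alpha GD\le1$, $\delta\in(0,1/2]$ and $\tau=\min\{1,\sqrt{\log(1/\delta)/n}\}$. Put*

$$\mathcal R=\frac{\mathfrak C_n}{\alpha n}+\min\left\{\frac{\tau^2}{\alpha},\ GD\tau\right\}.$$

*(a) Under Assumption 3.5, $F(\widehat w)-F(w^*)\lesssim\mathcal R$ with probability at least $1-\delta$. With the same confidence, we have the explicit bound*

$$F(\widehat w)-F(w^*)\le\frac{324\,\mathfrak C_n+64\log(1/\delta)}{\alpha n}.$$

*(b) If $\delta\le10^{-4}$, there are a finite set $\mathsf Z$ and a loss satisfying Assumption 3.5 with the following property. For every estimator $\widetilde w:\mathsf Z^n\to\mathcal V$, there is $P$ under which $F(\widetilde w)-F(w^*)\gtrsim\mathcal R$ with probability greater than $\delta$.*

Taking the supremum over all of $\mathbb R^d$ gives $\mathfrak C_n\le\max\operatorname{rank}(\mathsf H)/4\le d/4$. Even for convex sets, $\mathfrak C_n$ can be much smaller. Dropping the negative term gives $\mathfrak C_n\le\alpha GD\sqrt n$ for the Euclidean norm, and $\mathfrak C_n\le\alpha G\sqrt{2n\log d}$ for the simplex with the $\ell_1$ norm.

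The limit of $\mathfrak C_n$ is a metric dimension in the spirit of Le Cam (1973). Let $\mathrm{dd}(\mathcal W)$ be the largest value of $\log M$ for which there are $\mathsf H\succeq0$ and $w_0,w_1,\dots,w_M\in\mathcal W$ with

$$\|w_j-w_0\|_{\mathsf H}\le1,\qquad\|w_j-w_k\|_{\mathsf H}>1/2\qquad\text{for all distinct }j,k\in[M].$$

**Corollary 3.7 (Doubling dimension).** *If $\alpha GD\le1$, then*

$$\sup_n\mathfrak C_n\asymp\mathrm{dd}(\mathcal W)\lesssim\mathrm{pd}(\mathcal W).$$

*Hence, under Assumption 3.5, Theorem 3.3 holds with $\mathrm{dd}(\mathcal W)$ in place of $\mathrm{pd}(\mathcal W)$. Conversely, suppose that for every $n$ and every such loss, some $\mathcal V$-valued estimator has excess risk at most $k/(\alpha n)$ with probability at least $1-10^{-4}$ under all $P$. Then $k\gtrsim\mathrm{dd}(\mathcal W)$.*

By volume comparison, $\mathrm{dd}(\mathcal W)\ge k\log2$ whenever $\mathcal W$ contains a $k$-dimensional convex set. In particular, the term $r(d_1+d_2)$ in Example 3.4 cannot be improved for matrices of rank at most $r$ in a ball.

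**On logarithmic factors and the choice of estimator.** The $\Omega(\log n/n)$ bound of Rakhlin et al. (2017, Theorem 6) is consistent with Theorem 3.3. Their dimension is computed from point evaluations, that is, from coordinates of $w$, whereas $\mathrm{pd}$ allows all affine functions. For example, the indicators of singletons $e_1,\dots,e_d$ have VC dimension one but $\mathrm{pd}=\lfloor\log_2d\rfloor$.

Our theorems make no claim about a single ERM. Some change of estimator is necessary: already for two-point sets, estimators with values in $\mathcal W$ can have excess risk of order $n^{-1/2}$ (see Audibert, 2007).

## 4. Proofs of Theorems 3.3 and 3.6(a)

We linearize each loss at its own leave-one-out prediction. These linearizations do not depend on the random subset $J$, so the indicators of $J$ can serve as Rademacher signs. Conditioning a bagged estimator on $i\notin J$ is a device from the stability analysis of Soloff, Barber and Willett (2024). Montasser (2026) uses it for leave-one-out bounds in classification.

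**Lemma 4.1.** *Let Assumption 3.1 hold. Fix $z_1,\dots,z_t$ and put*

$$v_i=b\big((z_j)_{j\ne i}\big),\qquad A_i=e^{\alpha(f(v_i,z_i)-f(w^*,z_i))/4}.$$

*Let $u_1,\dots,u_t$ be affine functions such that*

$$e^{\alpha(f(v_i,z_i)-f(w,z_i))}\le1+u_i(w)\qquad\text{for all }w\in\mathcal V,\tag{4}$$

*and let*

$$T=\big\{(\min\{u_i(w),2\})_{i\le t}:w\in\mathcal W\big\}.\tag{5}$$

*Then*

$$\sum_{i=1}^t(A_i-1)\le\frac{81}8\Psi(T/18)+\frac14\sum_{i=1}^tu_i(v_i).$$

The next lemma holds however steep the functions $u_i$ are.

**Lemma 4.2.** *Let $u_1,\dots,u_t$ be affine functions with $u_i\ge-1$ on $\mathcal W$, and define $T$ by (5). Then $\Psi(T/c)\lesssim\mathrm{pd}(\mathcal W)$ for every $c\ge1$.*

To pass to high probability, we use the forward and reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). The exponential form of Lemma 4.1 absorbs the variances of both martingales, as the negative quadratic terms do in van der Hoeven et al. (2023).

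**Lemma 4.3.** *Let Assumption 3.1 hold, and let $K\ge0$ satisfy $\sum_{i\le t}(A_i-1)\le K$ for all $t\le n$ and all $z_1,\dots,z_t$. With probability at least $1-\delta$,*

$$F(\widehat w)-F(w^*)\le\frac{8K}{\alpha n}+\frac{64\log(1/\delta)}{\alpha n}.$$

*If all differences $|f(u,z)-f(v,z)|$ are at most $B$, the last term may be replaced by $4B\sqrt{\log(2/\delta)/n}$.*

**Proof of Theorem 3.3.** The left side of (4) is continuous and concave, so it is the infimum of its affine majorants. It equals $1$ at $v_i$. Thus (4) can be satisfied with $u_i(v_i)$ arbitrarily close to zero. Lemmas 4.1 and 4.2 show that Lemma 4.3 applies with $K\lesssim\mathrm{pd}(\mathcal W)$. ∎

**Proof of Theorem 3.6(a).** Infimal convolution with $G\|\cdot\|$ extends $f(\cdot,z_i)$ to a convex $G$-Lipschitz function on $\mathbb R^d$. Let $g_i$ be a subgradient of the extension at $v_i$, so that $\|g_i\|_*\le G$. Write $p(w)$ for the left side of (4). For $s\in(0,1)$,

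$$1+s(p(w)-1)\le p(v_i+s(w-v_i))\le e^{-s\alpha\langle g_i,w-v_i\rangle}.$$

Letting $s\to0$ proves (4) with $u_i(w)=-\alpha\langle g_i,w-v_i\rangle$. Here $u_i(v_i)=0$ and $|u_i|\le1$, so the truncation in (5) is inactive.

Let $a_0$ be a point of $T$ with the smallest Euclidean norm. Then $|a-a_0|\le2|a|$ for $a\in T$, and $\mathbb E\langle\varepsilon,a_0\rangle=0$. Therefore

$$\Psi(T/18)\le4\Psi\big((T-a_0)/72\big)\le4\mathfrak C_n.$$

The last step takes $x_i=-\alpha g_i/72$ for $i\le t$ and $x_i=0$ for $i>t$. Now apply Lemma 4.3 with $K=81\mathfrak C_n/2$ and $B=GD$. The best of its two bounds and the trivial bound $GD$ is at most a constant times $\mathcal R$. ∎

## 5. Proof of Lemma 4.1

We use the contraction inequality in the following form (Meir and Zhang, 2003). If $|\varphi_i(w)-\varphi_i(w')|\le|\psi_i(w)-\psi_i(w')|$ for all $i,w,w'$, then for any function $\chi$,

$$\mathbb E\sup_w\Big[\chi(w)+\sum_i\varepsilon_i\varphi_i(w)\Big]\le\mathbb E\sup_w\Big[\chi(w)+\sum_i\varepsilon_i\psi_i(w)\Big].\tag{6}$$

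Fix $J$ and put

$$R_i=\int e^{\alpha(f(v_i,z_i)-f(w,z_i))/2}\rho_J(dw).$$

The derivative of the objective (2) at $\rho_J$ towards the point mass at $w^*$ is non-positive. This says that $\sum_{i\in J}(A_i^2/R_i-1)\le0$. Since $2A_i\le A_i^2/R_i+R_i$, we obtain

$$2\sum_{i\in J}(A_i-1)\le\sum_{i\in J}(R_i-1).\tag{7}$$

Let $h_i=\min\{u_i,2\}\in[-1,2]$. The left side of (4) is at most $e<3$, so it is at most $1+h_i(w)$. For $h\in[-1,2]$,

$$\sqrt{1+h}=1+\frac h2-\frac{h^2}{2(1+\sqrt{1+h})^2}\le1+\frac h2-\frac{h^2}{16}.$$

Hence

$$R_i-1\le\int\Big(\frac{h_i}2-\frac{h_i^2}{16}\Big)d\rho_J.\tag{8}$$

The negative term lies inside the integral, as in $Q$-aggregation. This is the purpose of the factor $1/2$ in (2), and it lets us take a supremum over $\mathcal W$ rather than $\mathcal V$.

Now let $J=\{i:\varepsilon_i=1\}$. Checking both values of $\varepsilon_i$ gives

$$\mathbf 1_{i\in J}\Big(\frac{h_i}2-\frac{h_i^2}{16}\Big)=\frac12\Big[\varepsilon_i\Big(h_i-\frac{h_i^2}{16}\Big)-\frac{h_i^2}{16}\Big]+\frac12\mathbf 1_{i\notin J}\,h_i.$$

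Given $i\notin J$, the set $J$ is a uniform subset of $[t]\setminus\{i\}$, so $\int w\,\rho_J(dw)$ has conditional mean $v_i$. Since $h_i\le u_i$ and $u_i$ is affine,

$$\mathbb E\Big[\mathbf 1_{i\notin J}\int h_i\,d\rho_J\Big]\le\frac12u_i(v_i).$$

Neither $A_i$ nor $h_i$ depends on $J$. Taking expectations in (7) and using (8), we get

$$\sum_i(A_i-1)\le\frac12\,\mathbb E\sup_{a\in T}\sum_i\Big[\varepsilon_i\Big(a_i-\frac{a_i^2}{16}\Big)-\frac{a_i^2}{16}\Big]+\frac14\sum_iu_i(v_i).$$

The map $x\mapsto x-x^2/16$ is $9/8$-Lipschitz on $[-1,2]$. By (6), the first term is at most

$$\frac9{16}\,\mathbb E\sup_{a\in T}\Big[\langle\varepsilon,a\rangle-\frac{|a|^2}{18}\Big]=\frac{81}8\Psi(T/18).\qquad∎$$

## 6. Proof of Lemma 4.2

We need the following peeling bound.

**Lemma 6.1.** *There is a universal constant $C_1$ such that, if $r_0>0$ and $\omega_T(r)\le r^2/8$ for all $r\ge r_0$, then $\Psi(T)\le r_0^2/8+C_1$.*

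We bound the entropy of $T[r]$ by separating its points with random hyperplanes, as in Goemans and Williamson (1995). To handle the truncation, we first subsample the coordinates.

Fix $r\ge1$ and $\gamma\in(0,1]$. Let $g_0,\dots,g_t$ be standard Gaussian and $\eta_1,\dots,\eta_t$ be Bernoulli with mean $r^{-2}$, all independent. Consider the random affine function

$$\Lambda(w)=g_0+\sum_i\eta_ig_iu_i(w).$$

Let $w,w'\in\mathcal W$ correspond to $a,a'\in T$ with $|a|,|a'|\le r$ and $|a-a'|\ge\gamma r$. We claim that

$$\mathbb P\big(\mathbf 1\{\Lambda(w)>0\}\ne\mathbf 1\{\Lambda(w')>0\}\big)\gtrsim\gamma^5.\tag{9}$$

After exchanging $w$ and $w'$ if necessary, the coordinates with $a_i<a_i'$ contribute at least half of $|a-a'|^2$. They all belong to $I=\{i:a_i<2\}$, and $a_i=u_i(w)$ on $I$. Put

$$S=\sum_{i\in I}\eta_i(a_i-a_i')^2,\qquad Y=\sum_{i\in I}\eta_ia_i^2.$$

Then $\gamma^2/2\le\mathbb ES\le4$ and $\mathbb EY\le1$. Each term of $S$ is at most $9$, so $\mathbb ES^2\le(\mathbb ES)^2+9\,\mathbb ES\le13\,\mathbb ES$. The Paley–Zygmund and Markov inequalities give

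$$\mathbb P(S\ge\gamma^2/4)\ge\frac{\gamma^2}{104},\qquad\mathbb P(Y>208/\gamma^2)\le\frac{\gamma^2}{208}.$$

At most $r^2/4$ indices lie outside $I$. Thus, independently of $(S,Y)$, all the corresponding $\eta_i$ vanish with probability at least $3/4$.

Write $y=(\eta_iu_i(w))_i$ and $y'=(\eta_iu_i(w'))_i$. Truncation is $1$-Lipschitz, so $|y-y'|^2\ge S$. Consequently, with probability $\gtrsim\gamma^2$,

$$|y|^2\le208/\gamma^2\quad\text{and}\quad|y-y'|^2\ge\gamma^2/4.\tag{10}$$

Given $\eta$, the probability in (9) equals $\vartheta/\pi$, where $\vartheta$ is the angle between $(1,y)$ and $(1,y')$. On the event (10),

$$\sin^2\vartheta\ge\frac{|y-y'|^2}{(1+|y|^2)(1+|y'|^2)}\ge\frac{|y-y'|^2}{(1+|y|^2)(1+2|y|^2+2|y-y'|^2)}\gtrsim\gamma^6.$$

This proves (9).

The sets $\{\Lambda:\Lambda(w)>0\}$, $w\in\mathcal W$, form a class of VC dimension at most $p=\mathrm{pd}(\mathcal W)$. By Haussler (1995), a subfamily whose pairwise symmetric differences have probability at least $\zeta$ has at most $(C/\zeta)^p$ members, with $C$ universal. By (9), every $\gamma r$-separated subset of $T[r]$ therefore has log-cardinality $\lesssim p\log(2/\gamma)$. Dudley's entropy integral yields

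$$\omega_T(r)\lesssim r\int_0^1\sqrt{p\log(2/\gamma)}\,d\gamma\lesssim r\sqrt p\qquad(r\ge1).$$

The same bound holds for $\omega_{T/c}(r)=\omega_T(cr)/c$. Lemma 6.1, with $r_0$ a large constant multiple of $\sqrt p$, finishes the proof. ∎

## 7. Proof of Theorem 3.6(b)

Multiplying the loss by $\alpha$ and the norm by $\alpha G$, we may assume that $\alpha=G=1$ and $D\le1$. It suffices to prove a lower bound for each term of $\mathcal R$ separately.

### 7.1. A family of losses

An improper estimator may profit from mixing in distant points of $\mathcal W$. We prevent this by including an observation that penalizes leaving a smaller convex hull.

Let $\lambda=10^{-6}$ and $\ell(x)=\lambda x+\lambda^2x^2$. On $[-1,1]$ we have $0<\ell'\le1$ and $(\ell')^2\le\ell''$, so $e^{-\ell}$ is decreasing and concave. Hence $\ell\circ\varphi$ is $1$-Lipschitz and $1$-exp-concave for every convex $1$-Lipschitz $\varphi:\mathcal V\to[-1,1]$.

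Take a compact set $\mathcal U\subseteq\mathcal W$, a point $w_0\in\mathcal V$, and vectors $x_1,\dots,x_k$ with $\|x_i\|_*\le1$. Put $a_i(w)=\langle x_i,w-w_0\rangle$. On $\mathsf Z=\{0\}\cup([k]\times\{\pm1\})$, define

$$f(w,0)=\ell\big(\operatorname{dist}(w,\operatorname{conv}\mathcal U)\big),\qquad f(w,(i,y))=\ell(-y\,a_i(w)),$$

where distance is measured in $\|\cdot\|$. This loss satisfies Assumption 3.5.

Suppose $P(0)\ge1/2$, and write $\beta_i=P(i,1)-P(i,-1)$ and $p_i=P(i,1)+P(i,-1)$. Let $v'$ be a nearest point of $\operatorname{conv}\mathcal U$ to $v\in\mathcal V$. Since $\sum_i|\beta_i|\le1/2$,

$$F(v)\ge\frac\lambda2\|v-v'\|-\lambda\langle\beta,a(v)\rangle\ge-\lambda\langle\beta,a(v')\rangle.$$

Comparing with the risks of the points of $\mathcal U$ gives

$$F(v)-F(w^*)\ge\lambda\max_{w\in\mathcal U}\Big[\langle\beta,a(w)-a(v')\rangle-\lambda\sum_ip_ia_i(w)^2\Big].\tag{11}$$

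### 7.2. The confidence term

Let $\mathcal U=\{w_+,w_-\}$ have diameter $D$, and let $w_0$ be its midpoint. Take $k=1$ and choose $x_1$ so that $a_1(w_\pm)=\pm\kappa$, where $\kappa=\min\{D,\tau\}/2$. Define

$$P_\pm(0)=\frac12,\qquad P_\pm(1,y)=\frac{1\pm y\tau/2}4.$$

Then

$$n\,\mathrm{KL}(P_+,P_-)=\frac{n\tau}4\log\frac{2+\tau}{2-\tau}\le\frac{n\tau^2}2\le\frac12\log\frac1\delta.$$

By the Bretagnolle–Huber inequality, for one of the two signs the event $\pm a_1(\widetilde w')\le0$ has probability at least $\sqrt\delta/4>\delta$ under $P_\pm$. On that event, (11) bounds the excess risk below by

$$\lambda\big(\tau\kappa/4-\lambda\kappa^2/2\big)\gtrsim\min\{\tau^2,D\tau\}.$$

### 7.3. The complexity term

If $D\sqrt n>1$ and $\mathfrak C_n\le2C_1$, the preceding bound is already $\gtrsim1/n\gtrsim\mathfrak C_n/n$. We exclude this case. Take $k=n$, choose $w_0,x_1,\dots,x_n$ attaining $\mathfrak C_n$, and let $T=a(\mathcal W)$. Then $0\in T$ and $\Psi(T)=\mathfrak C_n$.

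**Choice of a radius.** Khintchine's inequality $\mathbb E|\langle\varepsilon,a\rangle|\ge|a|/\sqrt2$ gives $\omega_T(r)\ge|a|/\sqrt8$ for every $a\in T[r]$. We claim that some $r$ satisfies

$$\omega_T(r)\ge\max\big\{\mathfrak C_n/4,\ r^2/8,\ r/\sqrt8\big\}.\tag{12}$$

If $D\sqrt n\le1$, take $r=\max_{a\in T}|a|\le1$. If $\mathfrak C_n>2C_1$, the conclusion of Lemma 6.1 fails for $r_0^2=2\mathfrak C_n$. Thus some $r\ge r_0$ has $\omega_T(r)>r^2/8\ge\mathfrak C_n/4$. Decreasing $r$ to $\max_{a\in T[r]}|a|$ leaves $\omega_T(r)$ unchanged and gives (12).

Set $\mathcal U=\{w\in\mathcal W:|a(w)|\le r\}$ and $\phi(\mu)=\max_{a\in T[r]}\langle\mu,a\rangle\ge0$.

**A prior on distributions.** Let $\theta_1,\dots,\theta_n$ be independent standard exponential variables, independent of $\varepsilon$, and put $\mu_i=\varepsilon_i\theta_i$. By Jensen's inequality,

$$\Omega:=\mathbb E\phi(\mu)\ge\omega_T(r).$$

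The function $\phi$ is $r$-Lipschitz. The Poincaré inequality for the product Laplace distribution (Boucheron, Lugosi and Massart, 2013) gives $\operatorname{Var}\phi(\mu)\le4r^2$. By (12),

$$\mathbb E\phi(\mu)^2\le33\,\Omega^2.\tag{13}$$

Put $s=1/(e^8-1)$. Let $\nu$ be the measure on $\mathsf Z$ with mass $10^5n$ at $0$ and mass $s\theta_i$ at each $(i,\varepsilon_i)$, and let $P=\nu/\nu(\mathsf Z)$. Given $\mu$, draw $Z_1,Z_2,\dots$ independently from $P$, together with an independent Poisson variable $n'$ of mean $\nu(\mathsf Z)$.

**The posterior mean.** Let $\mathcal O=(n',Z_1,\dots,Z_{n'})$, and let $N_i$ count its observations with index $i$. The likelihood of $\mathcal O$ is $e^{-\nu(\mathsf Z)}\prod_{j\le n'}\nu(Z_j)/n'!$, which factorizes over $i$. The posterior of $\theta_i$ is therefore Gamma with shape $1+N_i$ and rate $1+s$. The sign $\varepsilon_i$ is revealed if $N_i\ge1$ and stays uniform otherwise. Hence

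$$\bar\mu_i:=\mathbb E[\mu_i\mid\mathcal O]=\varepsilon_i\,\mathbf 1\{N_i\ge1\}\,\frac{1+N_i}{1+s},\qquad|\bar\mu_i|\le2N_i.$$

The counts are independent of each other and of $\varepsilon$, with $\mathbb P(N_i\ge j)=(s/(1+s))^j=e^{-8j}$. Thus $N_i$ has the law of $\lfloor\theta_i/8\rfloor$, and (6) gives

$$\mathbb E\phi(\bar\mu)\le\Omega/4.\tag{14}$$

**The excess risk.** If $n'\ge n$, let $v'$ be a nearest point of $\operatorname{conv}\mathcal U$ to $\widetilde w(Z_1,\dots,Z_n)$. Otherwise let $v'=w_0$. Define

$$U=\phi(\mu)-\langle\mu,a(v')\rangle,\qquad Q=\max_{a\in T[r]}\sum_i\theta_ia_i^2.$$

Since $v'$ is a function of $\mathcal O$ and $a(v')\in\operatorname{conv}T[r]$, (14) implies $\mathbb EU\ge3\Omega/4$. Also $0\le U\le\phi(\mu)+\phi(-\mu)$, so $\mathbb EU^2\le132\,\Omega^2$ by (13). By Paley–Zygmund,

$$\mathbb P(U\ge3\Omega/8)\ge\frac{9}{64\cdot132}>10^{-3}.$$

Symmetrization, (6), (12) and $|a_i|\le1$ give

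$$\mathbb EQ\le r^2+2\,\mathbb E\max_{a\in T[r]}\sum_i\varepsilon_i\theta_ia_i^2\le r^2+4\Omega\le12\,\Omega.$$

By the Markov and Chebyshev inequalities, each of the events

$$\lambda Q>\Omega/8,\qquad s\sum_i\theta_i>10^5n,\qquad n'<n$$

has probability at most $10^{-4}$. With probability greater than $7\cdot10^{-4}$, none of them occurs and $U\ge3\Omega/8$. In that case $P(0)\ge1/2$ and $\nu(\mathsf Z)\le2\cdot10^5n$, so (11) gives

$$F(\widetilde w)-F(w^*)\ge\frac{\lambda s}{\nu(\mathsf Z)}(U-\lambda Q)\gtrsim\frac\Omega n\gtrsim\frac{\mathfrak C_n}n.$$

For some realization of $\mu$, this lower bound has conditional probability greater than $\delta$. That realization defines the required $P$. ∎

## 8. Conclusion

For bounded exp-concave losses, a rate of the form (1) holds over every compact reference set, with the pseudo-dimension in place of $d$. For Lipschitz losses with $\alpha GD\le1$, local norms determine the minimax rate at every sample size.

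Several questions remain. We do not know whether $\mathrm{dd}(\mathcal W)$ can replace $\mathrm{pd}(\mathcal W)$ without a Lipschitz condition. Our proofs use boundedness, and we do not determine the sharp dependence on $G$ when $\alpha GD\gg1$. Finally, the estimator (3) averages over exponentially many subsamples, and an efficient version would be of interest.

## Appendix A. Proofs of auxiliary results

### A.1. Proof of Proposition 3.2

Apply (LN) to the sample $(z,\dots,z)$. It shows that $f=f(\cdot,z)$ is continuous and satisfies

$$f\Big(\frac{u+v}2\Big)\le\frac{f(u)+f(v)}2-\frac{\sigma}{8L^2}\big(f(u)-f(v)\big)^2.\tag{15}$$

Since $\log\cosh x\le x^2/2$, for $\alpha\le\sigma/L^2$ the right side is at most

$$-\frac1\alpha\log\frac{e^{-\alpha f(u)}+e^{-\alpha f(v)}}2.$$

Thus $e^{-\alpha f}$ is midpoint concave, and hence concave. If $v$ minimizes $f$, the left side of (15) is at least $f(v)$. This gives $f(u)-f(v)\le4L^2/\sigma$. ∎

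### A.2. Proof of Lemma 4.3

For $m<t\le n$, write $b_t=b(Z_1,\dots,Z_{t-1})$ and

$$Y_t=f(b_t,Z_t)-f(w^*,Z_t),\qquad\Delta_t=F(b_t)-F(w^*),\qquad M_t=\frac{3+e^{\alpha Y_t/4}}4.$$

Sums and products below run over these $t$. Note that $\sum_t1/t\le1$.

Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $Z_1,\dots,Z_t$. Since $b$ is symmetric, $Y_s$ is $\mathcal G_t$-measurable for $s>t$. Exchangeability and the hypothesis give

$$\mathbb E\big[e^{\alpha Y_t/4}\mid\mathcal G_t\big]\le1+K/t.\tag{16}$$

Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_n$, we obtain

$$\mathbb E\prod_tM_t\le\prod_t\Big(1+\frac K{4t}\Big)\le e^{K/4}.$$

The function $(3+e^x)(4-x)$ is convex for $x\le2$, and has value $16$ and derivative zero at $x=0$. Hence $1/M_t\le1-\alpha Y_t/16$, and

$$\mathbb E[1/M_t\mid Z_1,\dots,Z_{t-1}]\le e^{-\alpha\Delta_t/16}.$$

It follows that $\mathbb E\prod_t(e^{\alpha\Delta_t/16}/M_t)\le1$. By the Cauchy–Schwarz inequality,

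$$\mathbb E\exp\Big(\frac\alpha{32}\sum_t\Delta_t\Big)\le e^{K/8}.$$

Thus $\alpha\sum_t\Delta_t\le4K+32\log(1/\delta)$ with probability at least $1-\delta$. Convexity of $F$ and $n-m\ge n/2$ give the first claim.

For the second claim, (16) implies $\mathbb E[Y_t\mid\mathcal G_t]\le4K/(\alpha t)$. Apply the Azuma–Hoeffding inequality to the forward martingale differences $\Delta_t-Y_t$ and to the reverse martingale differences $Y_t-\mathbb E[Y_t\mid\mathcal G_t]$. Each has conditional range at most $2B$. With probability at least $1-\delta$,

$$\sum_t\Delta_t\le\frac{4K}\alpha+2B\sqrt{2(n-m)\log(2/\delta)}.$$

Dividing by $n-m$ finishes the proof. ∎

### A.3. Proof of Lemma 6.1

Put $r_k=2^kr_0$ and $Y_k=\sup_{a\in T[r_k]}\langle\varepsilon,a\rangle\ge0$. If $k\ge1$ and $r_{k-1}<|a|\le r_k$, then

$$\langle\varepsilon,a\rangle-|a|^2\le Y_k-r_k^2/4\le Y_k-\mathbb EY_k-r_k^2/8.$$

The concentration inequality for Rademacher suprema (Boucheron et al., 2013, Chapter 6) states that $\mathbb P(Y_k-\mathbb EY_k>x)\le e^{-x^2/(8r_k^2)}$. Therefore

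$$\Psi(T)\le\mathbb EY_0+\sum_{k\ge1}\int_{r_k^2/8}^\infty e^{-x^2/(8r_k^2)}dx\le\frac{r_0^2}8+\sqrt{2\pi}\sum_{k\ge1}r_ke^{-r_k^2/512}.$$

Since the $r_k$ form a geometric sequence, the last sum is bounded uniformly in $r_0$. ∎

### A.4. Proof of Corollary 3.7

Fix $w_0,x_1,\dots,x_n$ as in the definition of $\mathfrak C_n$, and let $T=\{(\langle x_i,w-w_0\rangle)_i:w\in\mathcal W\}$. Since $T\subseteq[-1,1]^n$, Lemma 4.2 gives $\Psi(T)\lesssim\mathrm{pd}(\mathcal W)$.

Euclidean distances in $T$ are $\|\cdot\|_{\mathsf H}$-distances in $\mathcal W$. Rescaling $\mathsf H$ and taking a maximal packing shows that each ball of $T$ is covered by at most $e^{\mathrm{dd}(\mathcal W)}$ balls of half the radius centered in $T$. By iteration, $T[r]$ has a $2^{-j}r$-cover of size at most $e^{j\,\mathrm{dd}(\mathcal W)}$. Dudley's integral gives $\omega_T(r)\lesssim r\sqrt{\mathrm{dd}(\mathcal W)}$. As $\mathrm{dd}(\mathcal W)\ge\log2$, Lemma 6.1 yields $\mathfrak C_n\lesssim\mathrm{dd}(\mathcal W)$.

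Conversely, take $\mathsf H,w_0,\dots,w_M$ attaining $\mathrm{dd}(\mathcal W)$, and write $\mathsf H=\sum_{j\le d}y_jy_j^\top$. Fix $r>0$ and let the vectors $x_i$ consist of $k$ copies of each $ry_j/\sqrt k$. They are admissible for large $k$, and $\sum_ix_ix_i^\top=r^2\mathsf H$.

As $k\to\infty$, the sum $\sum_i\varepsilon_ix_i$ has bounded second moment and converges in law to $rg$, where $g\sim\mathcal N(0,\mathsf H)$. By Sudakov's inequality, for a universal $c>0$,

$$\sup_n\mathfrak C_n\ge r\,\mathbb E\max_{j\in[M]}\langle g,w_j-w_0\rangle-r^2\ge cr\sqrt{\log M}-r^2.$$

Choosing $r=c\sqrt{\log M}/2$ gives $\sup_n\mathfrak C_n\gtrsim\mathrm{dd}(\mathcal W)$. The statements about estimators follow from Theorem 3.6. ∎
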